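# Online Data Management in General Networks without Extra Memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the data management problem the nodes of a network read and write shared objects, and an online strategy decides where copies are kept. Hierarchical decompositions give a polylogarithmic competitive ratio on every undirected network, provided that a node can store any number of copies. For bounded memories, such ratios were known only on special topologies or for strategies that have more memory than the optimum.

We give randomized strategies that use no extra memory, for every undirected network and arbitrary memory sizes. Suppose there are $n$ nodes, objects of equal size, and room for $M$ copies in total. For total communication cost the ratio is $O(\log n\,\log^2\Delta\,\log M)$, where $\Delta$ is the aspect ratio of the network. For congestion it is $O(\log^2 n\,\log^2(nc_{\max})\,\log M)$, where the bandwidths lie in $[1,c_{\max}]$. The strategies are centralized, the adversary is oblivious, and the bounds hold up to an additive term independent of the request sequence. For total communication cost, some networks with $M=n$ force a ratio of $\Omega(\log^2 n)$.

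## 1 Introduction

Much of the traffic in a distributed system comes from accesses to shared data. A copy near a reader saves communication. But it has to be kept consistent, and it occupies memory that could hold something else. A data management strategy must balance these effects without knowing future requests.

Räcke [20] showed that every undirected network can be approximated by a decomposition tree. Bienkowski, Korzeniowski and Räcke [8] and Harrelson, Hildrum and Rao [16] made this result constructive. Data management is one of the applications that motivate [8]: simulating the tree strategy of Maggs et al. [18] gives polylogarithmically competitive congestion on any network.

That solution needs unbounded memories. It treats each object separately and stores copies on behalf of the inner nodes of the tree. With bounded memories the objects interact. A new copy may displace the last copy of another object, which then has to travel to a node with free space. The problem becomes at least as hard as paging, and it contains instances of the $k$-server problem. It is known as *distributed paging* or *constrained file allocation* [7].

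In this paper we show that bounded memories cost only a polylogarithmic factor on any network. Our strategies have exactly the same memory as the offline optimum at every node. They achieve the ratios

- $O(\log n\,\log^2\Delta\,\log M)$ for total communication cost (Theorem 12), and
- $O(\log^2 n\,\log^2(nc_{\max})\,\log M)$ for congestion (Theorem 13).

To our knowledge, no polylogarithmic ratio without extra memory was known on general networks for either measure. The results cover reads and writes, and any ratio $D\ge1$ between the cost of moving an object and the cost of accessing it.

We assume that objects have equal size and that nodes can exchange objects in one step. The strategies are randomized against an oblivious adversary, and the guarantees have an additive term. Unlike the strategies obtained from [8, 20], ours are centralized: control information is not charged. We make no claim about running time.

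The main idea is to avoid solving the whole problem at once. Every cluster of a hierarchical decomposition plays its own server game, in which it respects only the total memory of that cluster. The games may disagree about which copies to keep and where to make room. We show that their answers can nevertheless be combined into one feasible placement, whose cost is proportional to the sum of their costs.

### 1.1 Related work

Meyer auf der Heide, Vöcking and Westermann [19] introduced memory constraints into the congestion model. They gave strategies for meshes, fat-trees, hypercubic networks and complete networks.

For total communication cost, Bartal, Fiat and Rabani [7] obtained the optimal ratio $O(\log n)$ with unbounded memories. They also defined the constrained problem and gave a deterministic $O(M)$-competitive algorithm for uniform networks. A linear dependence on the memory size is unavoidable without randomization, as it is for paging.

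Awerbuch, Bartal and Fiat [3] gave a randomized algorithm with a logarithmic ratio for uniform networks. The work closest to ours is their later paper [4]. It achieves a polylogarithmic ratio on general networks with memories enlarged by a polylogarithmic factor. For read-only caching in a hierarchy, Li, Plaxton, Tiwari and Venkataramani [17] obtained a constant ratio with memories enlarged by a factor linear in the depth.

Our tools come from the $k$-server problem. We use the tree embeddings of [6, 15] and the online rounding of Bansal, Buchbinder, Mądry and Naor [5]. In Section 4, the polytope, the shifted entropy, the depth potential and the map $\psi$ are due to Bubeck, Cohen, Lee, Lee and Mądry [11]. The formulation by projections is due to Buchbinder, Gupta, Molinaro and Naor [12]. We extend this method to eviction prices that change over time. Entropic regularization with changing weights also appears in [9].

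The reduction in Section 3 is the main new ingredient. Its territories correspond to the preferred paths used for binary search trees [13]. The passage to congestion adapts the load-dependent edge lengths of [1, 2].

## 2 Preliminaries

The network is a connected simple undirected graph $G=(V,E)$ with $n\ge2$ nodes. Node $v$ has room for $m(v)\in\mathbb N_0$ objects. We write $m(U)=\sum_{v\in U}m(v)$ and $M=m(V)$. A *configuration* $C$ assigns a nonempty set $C(x)\subseteq V$ to every object $x$, such that each node $v$ lies in at most $m(v)$ of these sets. In particular, there are at most $M$ objects.

A request names an object $x$ and a node $v$, and is served in the current configuration.

- A *read* puts load 1 on the edges of a path from $v$ to a node of $C(x)$.
- A *write* puts load 1 on the edges of a tree that connects $\{v\}\cup C(x)$.

Before a request arrives, a strategy may *reconfigure* from $C$ to any configuration $C'$. For each object $x$ it then puts load $D\ge 1$ on a set of edges that connects every node of $C'(x)$ to some node of $C(x)$. Deleting copies is free.

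Given positive edge lengths $\ell$, the *communication cost* is $\sum_e\ell(e)\,\mathrm{load}(e)$. We scale the lengths so that the smallest is 1. Then $d$ denotes the shortest path metric and $\Delta$ its diameter. Given bandwidths $c(e)\in[1,c_{\max}]$, the *congestion* is $\max_e \mathrm{load}(e)/c(e)$.

A strategy is *$\rho$-competitive* if its expected cost on every fixed request sequence is at most $\rho\cdot\mathrm{opt}+\mathrm{const}$. Here opt is the offline optimum with the same memories and the same initial configuration. Throughout, "const" denotes a quantity bounded in terms of $n$, $M$, $D$ and $\Delta$ (or $c_{\max}$). Logarithms in asymptotic bounds are taken to be at least 1.

It is convenient to work with a cleaner problem. Let $P=\{v: m(v)\ge1\}$. In the *basic problem* all requests $(x_t,v_t)$ come from $P$. After seeing request $t$, the strategy chooses a configuration $C_t$ with $v_t\in C_t(x_t)$. If the request is a write, it must choose $C_t(x_t)=\{v_t\}$. For every object $x$ it pays the least total length of a set of pairs in $P$ that connects each node of $C_t(x)$ to a node of $C_{t-1}(x)$.

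**Lemma 1** *If the basic problem has a $\rho$-competitive strategy, $\rho\ge1$, then data management has an $O(\rho)$-competitive strategy for communication cost. This strategy reconfigures at most once per request.*

The proof uses standard arguments and is given in the appendix.

### 2.1 The hierarchical decomposition

A *hierarchy* $\mathcal H$ of height $h\ge1$ is a sequence of nested partitions of $P$ into *clusters*. Level 0 consists of the singletons, which we identify with the nodes. Level $h$ consists of the root $P$. Clusters on different levels count as different even if they are equal as sets. We write $U\preceq W$ if $U$ is a descendant of $W$ or equal to $W$, and $U\prec W$ for a proper descendant.

For $u\ne v$ let $d_{\mathcal H}(u,v)=8^j$, where $j$ is the lowest level on which $u$ and $v$ share a cluster. By [15] there is a random hierarchy of height $O(\log\Delta)$ such that, for all $u,v\in P$,

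$$d(u,v)\le d_{\mathcal H}(u,v)\qquad\text{and}\qquad \mathbb E\,d_{\mathcal H}(u,v)\le O(\log n)\,d(u,v).\tag{1}$$

A cluster $U$ on level $j$ has *weight* $w(U)=8^{j+1}$. Two nodes in the parent of $U$ have distance at most $w(U)$, with equality if exactly one of them lies in $U$. Weights grow geometrically towards the root. Hence, on any path to the root, the clusters of weight at most $z$ have total weight at most $8z/7$. We use this fact repeatedly.

### 2.2 The reservation game

An *item* is a pair $i=(x,v)$ of an object and a node of $P$. We call $v$ its *home*. The items *of* a cluster are those whose home lies in it.

**Definition 2** *A state of the reservation game for a cluster $S$ consists of a set $A$ of items of $S$ and integers $K(U)$, $U\preceq S$, such that*

- *$K(S)=m(S)$,*
- *$K(W)\ge\sum_{U\text{ child of }W}K(U)$ for every inner cluster $W\preceq S$, and*
- *$K(v)$ is at least the number of items in $A$ with home $v$, for every $v\in S$.*

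*In step $t=0,1,\dots$ the player receives a set $Q_t$ of at most $m(S)$ required items. It also receives a price $p_t(i)$ for each item, equal to the weight of some cluster $U\preceq S$ that contains the home of $i$. Prices satisfy $p_t(i)\le p_{t-1}(i)$ unless $i\in Q_t$. The player chooses a state with $Q_t\subseteq A_t$ and, for $t\ge1$, pays*

$$\sum_{i\in A_{t-1}\setminus A_t}p_t(i)\;+\;\sum_{U\prec S}w(U)\,|K_t(U)-K_{t-1}(U)| .$$

The items in $A_{t-1}\setminus A_t$ are *evicted* in step $t$. Note that $K(U)$ may exceed $m(U)$ for $U\prec S$. The game ignores how the memory is distributed inside $S$. It also ignores which items belong to the same object.

## 3 The data management strategy

The following theorem reduces the basic problem to one game per cluster.

**Theorem 3** *Let $\mathcal H$ be a hierarchy of height $h$. Suppose that the reservation game of every cluster has a $\rho$-competitive strategy, $\rho\ge1$. Then the basic problem with metric $d_{\mathcal H}$ has an $O(h\rho)$-competitive strategy.*

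**Proof.** At the expense of an additive constant, we assume that each object initially has one copy. We pretend that the node holding it wrote the object at time 0.

We first define the inputs of the games. A request for $x$ at $v$ is a request for the item $(x,v)$. It opens a *period* of this item, which lasts until just before the next request for the same item.

The *territory* $T_t(i)$ of an item $i=(x,v)$ is the highest cluster $U\ni v$ such that the latest request for $x$ from $U$, up to time $t$, came from $v$. For an item that has never been requested we set $T_t(i)=v$. At the start of a period the territory is the root, and during the period it can only shrink. Each object has exactly one item whose territory is the root. We call this item *leading*.

Let $T^S_t(i)$ be the lower of the clusters $T_t(i)$ and $S$. The game for $S$ uses the prices $p_t(i)=w(T_t^S(i))$. At time 0 it requires the leading items of $S$. Later, the root game requires all leading items. Any other game requires only the requested item, if that is an item of $S$. These inputs are legal and depend only on the request sequence.

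The games do not distinguish reads from writes. We account for writes separately. A write for $(x,v)$ at time $t$ *invalidates* the current period of every other item $i$ of $x$, if it has one that is not yet invalidated. We record a *fine* of $w(T_t(i))$ for that period.

**Claim 4** *The fines sum to at most $3\,\mathrm{opt}+\mathrm{const}$. The optimal costs of all games sum to at most $O(h)\,\mathrm{opt}+\mathrm{const}$.*

**Proof.** Fix an optimal solution of the basic problem. For the analysis, carry out each step by first adding the new copies of an object and then deleting its obsolete copies one at a time. With each deletion we associate a *hop* from the deleted copy to a nearest remaining copy of the same object. A hop *crosses* $U$ if exactly one of its ends lies in $U$. Let $\chi(U)$ be the number of hops that cross $U$.

Consider the total weight of the clusters that contain a copy of $x$. Adding copies raises it by at most $8/7$ times the cost paid. A deletion lowers it by at least the length of its hop. So the hops have total length at most $\frac87\mathrm{opt}+\mathrm{const}$. The clusters crossed by a hop weigh at most $16/7$ times its length. Therefore

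$$\sum_U w(U)\chi(U)\le 3\,\mathrm{opt}+\mathrm{const}.\tag{2}$$

Let $i=(x,v)$ have a current period that was opened at time $\tau$. We say that $i$ is *disturbed at $U$ at time $t$* if $v\in U\preceq T_t(i)$ and a hop of $x$ crossed $U$ in one of the steps $\tau+1,\dots,t$. The hop and $U$ determine the period: it is the one opened by the last request for $x$ from $U$ before the step of the hop. Hence

$$\text{at most }\chi(U)\text{ periods are ever disturbed at }U.\tag{3}$$

When a period opens, place a *marker* for its item on the copy at its home. From then on the marker follows the hops, so it always sits on a copy.

Suppose a write at time $t$ invalidates $i$. The marker of $i$ is then at the writing node, which lies outside $T_t(i)$. So $i$ is disturbed at $T_t(i)$. The bound on the fines follows from (2) and (3).

Now fix $S$. Let $A_t$ consist of the items $i$ of $S$ that have been requested and that were not disturbed at $T^S_s(i)$ at any time $s\le t$ of their current period. No hop crosses the root, so $A_t$ contains the required items. An item is evicted at most once per period. By (3), the evictions cost at most $\sum_{U\preceq S}w(U)\chi(U)$.

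The marker of $i\in A_t$ lies in $T^S_t(i)$, and hence in $S$. Moreover, the markers of $A_t$ sit on distinct copies. To see this, let $i,j\in A_t$ belong to the same object, with $i$ requested more recently. Then $U=T_t(j)$ does not contain the home of $i$, so $U=T^S_t(j)$. No hop of this object has crossed $U$ during the period of $j$. Thus the marker of $j$ is inside $U$, and the marker of $i$ is outside.

It follows that

$$K_t(U)=m(U)-\#\{i\in A_t:\text{marker in }U\}+\#\{i\in A_t:\text{home in }U\}$$

defines a legal state. Let $Z_t(U)$ be the set of items in $A_t$ for which $U$ contains exactly one of home and marker. The change of $K_t(U)$ is at most the number of items that enter or leave $Z_t(U)$. This set is initially empty, and an item enters it only when its marker crosses $U$. Distinct entering items use distinct hops, since markers that share a hop stay together. So $K_t(U)$ has total variation at most $2\chi(U)$.

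The game for $S$ therefore has a solution of cost at most $3\sum_{U\preceq S}w(U)\chi(U)$. Each $U$ occurs in at most $h+1$ of these sums, and (2) gives the claim. ■

We now run the online strategies for all games. From here on, $(A^S_t,K^S_t)$ denotes the online state for $S$.

An item $i$ is *live* at time $t$ if it has a current period that is not invalidated, and some cluster $R\preceq T_t(i)$ containing its home has the following property:

> no game for a cluster $S\succeq R$ has evicted $i$ so far in this period.

The lowest such $R$ is the *range* of $i$. Our strategy stores one copy for each live item, somewhere inside its range. Copies of the same object that land on the same node are merged.

A requested item is live and its range is its home. After a write it is the only live item of its object. Leading items are always live, so no object is lost. Within a period the range can only rise, and an item that stops being live does not become live again.

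The *budget* $\beta$ of a period is its fine plus all prices that the games pay for evicting the item during that period. Let $B$ be the sum of all budgets.

**Claim 5** *Let $i$ have a current period at time $t$, and let $U\preceq T_t(i)$ contain its home. Unless $i$ is live with a range $R\preceq U$, this period has budget $\beta\ge w(U)$.*

**Proof.** At some time $s\le t$ of the period, $i$ was invalidated or was evicted by the game for some $S\succeq U$. Since $T_s(i)\succeq U$, the fine or the price was at least $w(U)$. ■

If an item has an inner cluster $R$ as its range, we can apply Claim 5 to the child of $R$ that contains its home. This gives $w(R)\le8\beta$. Consequently,

$$\sum_{\text{periods}}\ \ \sum_{\substack{\text{inner clusters }R\text{ that occur}\\ \text{as the range in the period}}}w(R)\;=\;O(B).\tag{4}$$

It remains to decide where inside its range an item is stored. The danger is that items with small ranges, which are cheap to create, repeatedly push out items with large ranges. We prevent this by quotas that change slowly.

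Let $n_t(U)$ be the number of live items with range $U$. For $S\succeq U$, let $e^S_t(U)$ be the number of live items of $U$ whose range $R$ satisfies $U\prec R\preceq S$. The *quota* of $U$ is

$$g_t(U)=m(U)-\min_{S\succeq U}\bigl(K^S_t(U)-e^S_t(U)\bigr).$$

Let $Y$ be the total cost of the online strategies in all games.

**Claim 6** *The quotas are nonnegative and have the following properties.*

1. *$g_t(v)+n_t(v)\le m(v)$ for every node $v\in P$.*
2. *$g_t(W)+n_t(W)\le\sum_{U\text{ child of }W}g_t(U)$ for every inner cluster $W$.*
3. *$\sum_t\sum_U w(U)\,|g_t(U)-g_{t-1}(U)|\le Y+O(B)$.*

**Proof.** We omit $t$ where possible. The choice $S=U$ shows that $g(U)\ge0$.

A live item with range $R\preceq S$ belongs to $A^S$. So $K^S(v)\ge n(v)+e^S(v)$ for every $S\succeq v$, which is Property 1.

For Property 2, let $S$ attain the minimum for $W$. Summing over the children $U$ of $W$, we have $\sum_U e^S(U)=e^S(W)+n(W)$. Hence

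$$\sum_U g(U)\ \ge\ \sum_U\bigl(m(U)-K^S(U)+e^S(U)\bigr)\ \ge\ m(W)-K^S(W)+e^S(W)+n(W)\ =\ g(W)+n(W).$$

For Property 3, let $r_t(U)$ count the items of $U$ that take up or give up a range $R\succ U$ in step $t$. Only these items affect the numbers $e^S(U)$, so

$$|g_t(U)-g_{t-1}(U)|\le r_t(U)+\sum_{S\succ U}|K^S_t(U)-K^S_{t-1}(U)| .$$

After weighting and summing, the last terms contribute at most $Y$. In one period, each range $R$ is taken up and given up at most once. It thus contributes at most $2w(R)/7$ to $\sum_{t,U}w(U)r_t(U)$. Now apply (4). ■

The placement is updated by the procedure in Figure 1. During the procedure an item may *wait* at a cluster. Waiting is only bookkeeping, and the actual reconfiguration happens at the end. A *guest* of $U$ is a live item with range $R\succ U$ that is stored or waiting at $U$ or below it.

```
Place(t)
    discard the items that are no longer live
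    let the requested item, and every live item whose range
        has changed, wait at its range
    for each inner cluster W, from the root downwards, do
        for each child U of W do
            while U has more than g_t(U) guests do
                take a guest out of U and let it wait at W
        for each item waiting at W do
            let it wait at a child U with fewer than g_t(U) guests
    store each item that waits at a node in that node
```

*Figure 1: The procedure Place.*

**Claim 7** *Place stores every live item inside its range and respects all memory capacities. The total cost of the resulting strategy is at most $Y+O(B)+\mathrm{const}$.*

**Proof.** We show that each cluster $U$ has at most $g_t(U)$ guests once its parent has been processed. The root has no guests.

Suppose the bound holds for $W$. The items waiting at $W$ and the guests of its children then number at most $g_t(W)+n_t(W)$. By Property 2, each waiting item finds a child with unused quota. So the bound holds for the children, and later operations do not change their numbers of guests.

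By Property 1, node $v$ ends up with at most $m(v)$ items. Only guests are taken out of a cluster, so no item leaves its range.

There are three kinds of cost.

*Displaced guests.* Cluster $U$ gains no guest in step $t$ before its parent is processed. So the while loop removes at most $|g_t(U)-g_{t-1}(U)|$ guests from $U$. Each stays inside the parent of $U$ and moves a distance of at most $w(U)$. Property 3 bounds the total by $Y+O(B)$.

*Rising ranges.* An item whose range rises to $R$ moves a distance of at most $w(R)$. By (4), the total is $O(B)$.

*Requested items.* Suppose that $x_t$ has no copy at $v_t$ at time $t-1$. Let $U$ be the highest cluster containing $v_t$ that has no copy at that time. Fetching the object costs $w(U)$.

First requests for an object from a cluster contribute only a constant in total. In every other case, let $j$ be the item of the previous request for $x_t$ from $U$. Then $U\preceq T_{t-1}(j)$, and at time $t-1$ the item $j$ is not live with a range $R\preceq U$. By Claim 5, its period has budget $\beta\ge w(U)$. We charge $w(U)$ to that period.

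A period is charged at most once for each $U$, because request $t$ now becomes the latest request for this object from $U$. So a period is charged at most $8\beta/7$ in total. ■

Finally, $B$ is at most $Y$ plus the fines. By Claim 4, both $\mathbb E\,Y$ and $\mathbb E\,B$ are at most $O(h\rho)\,\mathrm{opt}+\mathrm{const}$. The theorem follows from Claim 7. ■

## 4 Construction of a strategy for the game

The reservation game resembles the $k$-server problem on a tree whose leaves are the items. The difference is that the price of a leaf may fall at any time, and may jump up at no cost when the leaf is required. We show that the method of [11, 12] can accommodate both changes.

**Lemma 8** *The reservation game for any cluster has an $O(h\log M)$-competitive randomized strategy.*

**Proof.** Fix $S$, and put $k=m(S)$ and $\delta=1/(2k+1)$. Extend the tree below $S$ by making each item a child of its home. The cluster $S$ has depth 0, and all items have the same depth $H\le h+1$.

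A vertex $u$ of this tree with $N_u$ items at or below it has *coordinates* $(u,1),\dots,(u,N_u)$. An item $i$ thus has one coordinate, which we also call $i$. The coordinates of $S$ are fixed to $\xi_{S,j}=\mathbf 1[j>k]$. Sums over $\alpha$ range over all other coordinates.

Let $\Pi$ be the set of nonnegative vectors $\xi$ such that

$$\sum_{j\le|J|}\xi_{U,j}\le\sum_{\alpha\in J}\xi_\alpha\tag{5}$$

for every cluster $U\preceq S$ and every set $J$ of coordinates of children of $U$.

We encode a state $(A,K)$ by $y_{U,j}=\mathbf 1[j>K(U)]$ and $y_i=\mathbf 1[i\notin A]$. At most $K(U)$ coordinates of the children of $U$ are zero, so $y\in\Pi$.

A coordinate of a cluster $U$ has weight $\omega_\alpha=w(U)$. During step $t$, an item has weight $\omega_i=\min\{p_{t-1}(i),p_t(i)\}$. This equals $p_t(i)$ if $i\notin Q_t$. Write $\tilde a=a+\delta$ and define

$$\mathrm{kl}(a,b)=\tilde a\ln(\tilde a/\tilde b)-a+b\ \ge 0,\qquad \mathrm{Div}(\zeta,\xi)=\sum_\alpha\omega_\alpha\,\mathrm{kl}(\zeta_\alpha,\xi_\alpha).$$

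The fractional algorithm starts from the encoding of a state with $A=Q_0$, with the zero entries of items raised to $\delta$. In step $t$ it replaces its vector $\xi$ by

$$\xi'=\operatorname{argmin}\{\mathrm{Div}(\zeta,\xi):\ \zeta\in\Pi,\ \zeta_i\le\delta\text{ for all } i\in Q_t\}.$$

The feasible set is nonempty because $|Q_t|\le k$. The objective is coercive and strictly convex, so the minimizer exists and is unique. Let $\mathrm{up}_t=\sum_\alpha\omega_\alpha(\xi'_\alpha-\xi_\alpha)_+$.

**Claim 9** *All coordinates stay in $[0,1]$, and item coordinates stay in $[\delta,1]$. We have $\xi_i'=\delta$ for $i\in Q_t$, and $\xi'_i\ge\xi_i$ for all other items. If $y$ encodes a state with $Q_t\subseteq A$, then*

$$\mathrm{up}_t\le 2H\bigl(\mathrm{Div}(y,\xi)-\mathrm{Div}(y,\xi')\bigr)+\sum_\alpha\mathrm{depth}(\alpha)\,\omega_\alpha(\xi'_\alpha-\xi_\alpha).$$

**Proof.** Assume inductively that $\xi$ satisfies the stated bounds. Truncating all entries of $\xi'$ at 1 preserves (5). Indeed, apply (5) to the untruncated part of $J$; each remaining element adds 1 on the right and at most 1 on the left. Truncation does not increase the objective, so $\xi'\le1$ by uniqueness.

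The constraints are linear, so the optimality conditions give

$$\omega_\alpha\ln(\tilde\xi'_\alpha/\tilde\xi_\alpha)=a_\alpha-b_\alpha+\nu_\alpha-\gamma_\alpha .\tag{6}$$

Here $\lambda_{U,J}\ge0$ are the multipliers of (5), and

$$a_\alpha=\sum_{(U,J):\,\alpha\in J}\lambda_{U,J},\qquad b_{U,j}=\sum_{J:\,|J|\ge j}\lambda_{U,J},\qquad b_i=0 .$$

The multipliers $\nu_\alpha\ge0$ belong to the nonnegativity constraints. The multipliers $\gamma_\alpha\ge0$ belong to the constraints for $Q_t$ and vanish elsewhere. A multiplier can be positive only if its constraint is tight.

By (6), an item with $\gamma_i=0$ has $\xi'_i\ge\xi_i\ge\delta$. An item with $\gamma_i>0$ has $\xi_i'=\delta$. This proves the statements about items.

Put $\Gamma=\sum_i\gamma_i$. The definition of Div gives the identity below. The inequality follows from (6) and complementary slackness, since $y\in\Pi$ and $y_i=0$ on $Q_t$:

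$$\mathrm{Div}(y,\xi)-\mathrm{Div}(y,\xi')-\mathrm{Div}(\xi',\xi)=\sum_\alpha\omega_\alpha(y_\alpha-\xi'_\alpha)\ln\frac{\tilde\xi'_\alpha}{\tilde\xi_\alpha}\ \ge\ \delta\Gamma.\tag{7}$$

If $\xi'_\alpha>\xi_\alpha$, then $\nu_\alpha=0$, and so

$$\omega_\alpha(\xi'_\alpha-\xi_\alpha)\le\omega_\alpha\tilde\xi'_\alpha\ln(\tilde\xi'_\alpha/\tilde\xi_\alpha)\le a_\alpha\tilde\xi'_\alpha .$$

A tight constraint (5) remains tight when $\delta$ is added to every entry, and its two sides lie at consecutive depths. This gives the first equality in

$$\begin{aligned}
\mathrm{up}_t\le\sum_\alpha a_\alpha\tilde\xi'_\alpha
&=\sum_\alpha\mathrm{depth}(\alpha)(a_\alpha-b_\alpha)\tilde\xi'_\alpha\\
&\le\sum_\alpha\mathrm{depth}(\alpha)\,\omega_\alpha\tilde\xi'_\alpha\ln(\tilde\xi'_\alpha/\tilde\xi_\alpha)+2H\delta\Gamma\\
&\le H\,\mathrm{Div}(\xi',\xi)+\sum_\alpha\mathrm{depth}(\alpha)\,\omega_\alpha(\xi'_\alpha-\xi_\alpha)+2H\delta\Gamma .
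\end{aligned}$$

Together with (7), this proves the claim. ■

**Claim 10** *Let $\mathrm{opt}_S$ be the optimal cost of the game. Then $\sum_t\mathrm{up}_t\le O(H\log k)\,\mathrm{opt}_S+\mathrm{const}$.*

**Proof.** For $y\in\{0,1\}$ and $z\in[\delta,1]$ define

$$f(y,z)=\mathrm{kl}(y,z)-\mathrm{kl}(0,\delta)-\tfrac12(z-\delta)+2y .$$

Then $f(0,z)=\frac{z-\delta}{2}-\delta\ln\bigl(1+\frac{z-\delta}{2\delta}\bigr)$. It follows that

$$f(0,\delta)=0,\qquad 0\le f(0,z)\le\tfrac12,\qquad 1\le f(1,z)\le O(\log k).$$

Let $y$ encode the current state of an optimal solution. We use the potential

$$\Theta=\sum_{\alpha\text{ not an item}}\omega_\alpha\bigl(2H\,\mathrm{kl}(y_\alpha,\xi_\alpha)-\mathrm{depth}(\alpha)\,\xi_\alpha\bigr)+2H\sum_i\omega_i f(y_i,\xi_i).$$

Its absolute value is bounded by a constant. We divide step $t$ into four stages.

1. Item weights fall from $p_{t-1}$ to $\min\{p_{t-1},p_t\}$. Since $f\ge0$, the potential does not rise.
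2. The optimal solution moves. Adding an item to its set lowers $\Theta$. An eviction raises $\Theta$ by at most $O(H\log k)$ times its price. Changing $K(U)$ by one flips at most one coordinate and raises $\Theta$ by at most $O(H\log k)\,w(U)$.
3. The algorithm moves. By Claim 9, $\Theta$ falls by at least $\mathrm{up}_t$.
4. Item weights rise to $p_t$. This affects only items in $Q_t$. For these, $f(y_i,\xi_i)=f(0,\delta)=0$, so $\Theta$ does not change.

Summing over all steps gives the claim. ■

Next we remove the shift $\delta$. For every vertex $u$ let $z_u=\sum_j(1-\xi_{u,j})/(1-\delta)$. Taking for $J$ all coordinates of the children in (5) shows that $z_U$ is at least the sum over the children of $U$. Moreover, $z_S\le k+\frac12$. Items have $z_i\in[0,1]$, and required items have $z_i=1$.

Define

$$\psi(z)=\lfloor z\rfloor+\bigl(2(z-\lfloor z\rfloor)-1\bigr)_+ .$$

This function is nondecreasing and 2-Lipschitz. It also satisfies $\psi(a+b)\ge\psi(a)+\psi(b)$. It suffices to check this for $a,b\in[0,1)$. If one of them is at most $\frac12$, use monotonicity. Otherwise $\psi(a+b)\ge 2(a+b)-2=\psi(a)+\psi(b)$.

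Put $q(S)=k$, and $q(u)=\psi(z_u)$ for all other vertices. Then $q(i)\in[0,1]$ for all items, and $q(i)=1$ for required items. The value $q(i)$ increases only in steps where $i$ is required. For every cluster $U\preceq S$, the *surplus*

$$\pi(U)=q(U)-\sum_{u\text{ child of }U}q(u)$$

lies in $[0,k]$. The total decrease of a cluster coordinate exceeds its total increase by at most 1. Hence

$$F:=\sum_t\Bigl[\sum_{U\prec S}w(U)|q_t(U)-q_{t-1}(U)|+\sum_i p_t(i)\bigl(q_{t-1}(i)-q_t(i)\bigr)_+\Bigr]\le O\Bigl(\sum_t\mathrm{up}_t\Bigr)+\mathrm{const}.\tag{8}$$

To round $q$ we use the following result. The *distance* between two mass vectors on the leaves of a tree is the sum, over all edges, of the edge length times the absolute difference of the masses below the edge. Sets of leaves are identified with their indicator vectors.

**Lemma 11 (Bansal, Buchbinder, Mądry and Naor [5])** *Consider a rooted tree whose leaves have equal depth and whose edge lengths fall by a fixed factor $\sigma>5$ from each level to the next. Suppose that vectors $\mu_0,\mu_1,\ldots\in[0,1]^{\mathrm{leaves}}$ with the same integer sum $\kappa$ arrive online. Then one can choose online random sets $L_t$ of $\kappa$ leaves such that $\Pr[a\in L_t]=\mu_t(a)$ for every leaf $a$. The expected distance between $L_{t-1}$ and $L_t$ is $O(1)$ times the distance between $\mu_{t-1}$ and $\mu_t$.*

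We apply the lemma to the *missing* mass. A change of price is then free for an item that is fully present.

Take the cluster tree below $S$, without the items. Attach to each cluster $U$ a leaf $(i,U)$ for every item $i$ of $U$, and $k$ *spare* leaves. Each new leaf lies on level $-1$ and is joined to $U$ by a private path. The edge above a vertex on level $j$ has length $8^{j+1}$. Thus the edge above $U$ has length $w(U)$, and a private path at $U$ has length between $w(U)/8$ and $w(U)$.

The leaf $(i,U)$ gets mass $1-q_t(i)$ if $p_t(i)=w(U)$, and mass 0 otherwise. Each spare leaf at $U$ gets mass $1-\pi_t(U)/k$. Summing the surpluses below $U$ gives

$$q_t(U)=\kappa_U-(\text{mass below }U)-\sum_{i\text{ of }U}\ \sum_{W:\,U\prec W\preceq S}\mu_t(i,W),\tag{9}$$

where $\kappa_U=N_U+k\cdot\#\{W:W\preceq U\}$. The case $U=S$ shows that the total mass is a fixed integer.

We claim that the total distance travelled by $\mu_t$ is $O(F)+\mathrm{const}$. Fix an item $i$, and consider the time from a step where it is required until just before the next such step. During this time $1-q_t(i)$ starts at 0 and does not decrease, while the price does not increase. An increment of $1-q_t(i)$ made at price $p$ therefore enters each leaf $(i,U)$ at most once, and only if $w(U)\le p$. The initial masses, and the excess of decreases over increases, contribute a constant. So

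$$\sum_t\sum_{i,U}w(U)\,|\mu_t(i,U)-\mu_{t-1}(i,U)|\le O(F)+\mathrm{const}.\tag{10}$$

This bounds the contribution of the private paths of the leaves $(i,U)$. The edges above clusters are covered by (9), (10) and the definition of $F$.

The spare leaves at $U$ contribute at most $w(U)$ times the variation of $\pi(U)$. This variation is at most that of $q(U)$ plus those of the children of $U$. Child clusters have weight $w(U)/8$ and are covered by $F$. Children that are items are covered by (10). This proves the bound on the distance.

Now let $L_t$ be the sets from Lemma 11. With probability 1 they avoid all leaves of mass 0, so they contain at most one leaf of each item. Let $A_t$ be the set of items with no leaf in $L_t$. Let $K_t(U)$ be the number of items of $U$ in $A_t$ plus the number of spare leaves below $U$ that are not in $L_t$.

Equation (9) holds with $K_t$ and $L_t$ in place of $q_t$ and $\mu_t$. In particular, $K_t(S)=k$. The other conditions on a state are immediate, and $Q_t\subseteq A_t$.

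If $i$ is evicted at price $w(U)$, then $(i,U)$ enters $L_t$. Its private path contributes at least $w(U)/8$ to the distance between $L_{t-1}$ and $L_t$. By (9) and the geometric growth of the weights, the weighted change of $K_t$ is also $O(1)$ times this distance. The expected cost in the game is therefore $O(F)+\mathrm{const}$. Inequality (8) and Claim 10 complete the proof of Lemma 8. ■

**Theorem 12** *In the model of Section 2, every network has a centralized randomized strategy that uses no extra memory and is $O(\log n\,\log^2\Delta\,\log M)$-competitive for communication cost against an oblivious adversary.*

**Proof.** Choose a random hierarchy that satisfies (1). By Theorem 3 and Lemma 8, the basic problem with metric $d_{\mathcal H}$ has an $O(h^2\log M)$-competitive strategy.

Costs in the basic problem are sums of distances. So the cost of this strategy under $d$ is at most its cost under $d_{\mathcal H}$. Likewise, the expected optimum under $d_{\mathcal H}$ is $O(\log n)$ times the optimum under $d$. Now apply Lemma 1. ■

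## 5 Minimizing congestion

To control congestion we run the strategy of Theorem 12 in epochs, with edge lengths that grow with the load.

**Theorem 13** *In the model of Section 2, every network with bandwidths in $[1,c_{\max}]$ has a centralized randomized strategy that uses no extra memory and is $O(\log^2n\,\log^2(nc_{\max})\,\log M)$-competitive for congestion against an oblivious adversary.*

**Proof.** Let $s=2+\lceil\ln|E|\rceil$, and let $\|\cdot\|$ be the $\ell_s$-norm on $\mathbb R^E$. For a constant $a$ chosen below, define

$$\Lambda_e=5as+\frac{\mathrm{load}(e)}{c(e)},\qquad \ell(e)=\frac{\Lambda_e^{s-1}+\|\Lambda\|^{s-1}/|E|}{c(e)} ,$$

where $\mathrm{load}(e)$ is the online load so far. These lengths never decrease. At any time, they differ from each other by a factor of at most $(|E|+1)c_{\max}$.

Let $\ell_{\min}$ be the smallest length. For all such length functions, Theorem 12 gives a ratio $\rho=O(\log n\,\log^2(nc_{\max})\,\log M)$ and an additive term $a_0\ell_{\min}$, with a common constant $a_0$. One service and one reconfiguration put load at most $1+DM$ on each edge. So together they cost at most $a_1\ell_{\min}$, for another constant $a_1$. We set $a=a_0+\rho a_1$.

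At the start of epoch $j$ we freeze the current lengths and put $\theta_j=a\ell_{\min}$. We start the strategy of Theorem 12 from the current configuration, with fresh randomness. The epoch ends as soon as its cost reaches $4\theta_j$. It therefore costs at most $5\theta_j$ and increases each $\Lambda_e$ by at most $5a\le\Lambda_e/s$. Consequently, $\|\Lambda\|^s$ grows during the epoch by at most

$$s(1+1/s)^{s-1}\cdot5\theta_j\le15s\,\theta_j .\tag{11}$$

Fix an offline strategy with congestion opt. Let $O_j$ be its communication cost during epoch $j$, under the lengths of that epoch.

Condition on the history before epoch $j$. Consider the longest prefix of the remaining requests on which the offline strategy pays at most $\theta_j/\rho$. One reconfiguration leads from our configuration to the offline one. So our expected cost on this prefix is at most

$$\rho(\theta_j/\rho+a_1\ell_{\min})+a_0\ell_{\min}=2\theta_j .$$

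With probability at least $1/2$, our cost on the prefix stays below $4\theta_j$. In that case either $O_j>\theta_j/\rho$ or epoch $j$ is the last one. Summing over the epochs gives

$$\mathbb E\sum_j\theta_j\le2\rho\,\mathbb E\sum_jO_j+2\,\mathbb E\,\theta_{\mathrm{last}}.\tag{12}$$

Let $Z$ be the final value of $\|\Lambda\|$, and let $\ell^*$ be the lengths defined by the final loads. By monotonicity of the lengths and Hölder's inequality,

$$\sum_jO_j\le\mathrm{opt}\sum_ec(e)\ell^*(e)\le(|E|^{1/s}+1)\,Z^{s-1}\,\mathrm{opt}\le4Z^{s-1}\,\mathrm{opt}.$$

Also, $\theta_{\mathrm{last}}\le2aZ^{s-1}$, and the initial value of $\|\Lambda\|^s$ is at most $15as\,Z^{s-1}$. With (11) and (12) we obtain

$$\mathbb E\,Z^s\le(120s\rho\,\mathrm{opt}+75as)\ \mathbb E\,Z^{s-1}.$$

Since $\mathbb E\,Z^{s-1}\le(\mathbb E\,Z^s)^{(s-1)/s}$, it follows that

$$\mathbb E\,Z\le(\mathbb E\,Z^s)^{1/s}\le120s\rho\,\mathrm{opt}+75as .$$

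The congestion is at most $Z$, and $s=O(\log n)$. ■

With unbounded memories, the ratio for communication cost is $O(\log n)$ [7]. The $k$-server lower bound of [10] implies that this cannot be matched with bounded memories.

**Remark 14** *For every $n\ge2$ there is a network with $m(v)=1$ for all $v$, two objects and $D=1$, on which every randomized strategy has ratio $\Omega(\log^2n)$ for communication cost.*

The proof is in the appendix. A logarithmic dependence on $M$ is familiar from randomized paging [14]. We do not know whether the dependence on $\Delta$ and $c_{\max}$ can be removed. It is also open whether a distributed strategy that pays for its control messages can achieve comparable ratios without extra memory.

## A Appendix

### A.1 Proof of Lemma 1

First let $D=1$. Replace each request at $v$ by the same request at a nearest node $\bar v\in P$. Every service has to reach $P$, so $\sum_t d(v_t,\bar v_t)\le\mathrm{opt}$.

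We turn an optimal offline solution into a solution of the basic problem. By Euler tours, each edge set used for a reconfiguration can be replaced by pairs in $P$ of at most twice its length.

Suppose that a request for $x$ at $v$ is served at cost $z$. Let $u$ be the copy of $x$ nearest to $\bar v$. Then $d(u,\bar v)\le2z$. If $u\neq\bar v$, move this copy to $\bar v$, and if $\bar v$ is full, move one of its objects to $u$ in exchange. Undo this after the request. These moves cost at most $8z$.

For a write, also delete the other copies of $x$ and restore them afterwards. This costs at most $2z$. Transition costs satisfy the triangle inequality, so intermediate configurations can be skipped. The optimum of the basic problem is therefore at most $10\,\mathrm{opt}$.

Online, we serve request $t$ as cheaply as possible in $C_{t-1}$, and then move to $C_t$ along shortest paths. A read costs at most $d(v_t,\bar v_t)$ plus the cost of transition $t$.

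For a write, consider the pairs used for $x_t$ after its previous write, up to and including transition $t$. They connect $C_{t-1}(x_t)\cup\{\bar v_t\}$ to the single copy left by that previous write. So the write costs at most $d(v_t,\bar v_t)$ plus the length of these pairs, and each pair is charged by at most one write. For the first write of an object we also have to connect its initial copies, which adds a constant.

The total cost is at most three times the cost in the basic problem, plus $\mathrm{opt}+\mathrm{const}$. This settles the case $D=1$.

For general $D$ we use coin flips, as in [7]. Sample each request independently with probability $1/D$, and pass the sampled requests to the strategy for $D=1$. Serve every request as cheaply as possible in the current configuration.

The service cost of a request is independent of its own coin. Hence the expected total cost is $D$ times the expected cost of the simulated strategy on the sample. An offline solution for the sample can copy the reconfigurations of the original optimum. With $D=1$, its expected cost is $\mathrm{opt}/D$. The competitive ratio is therefore preserved. ■

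### A.2 Proof of Remark 14

By [10], there are $n$-point metrics on which every randomized algorithm for $n-1$ servers has ratio $\Omega(\log^2n)$. Such an algorithm is described by its *hole*, the one point without a server. The hole must avoid each requested point.

Take the complete graph with these distances, unit memories, and two objects $x$ and $x'$. Initially $x'$ is stored at the hole and $x$ everywhere else. Translate a server request at $v$ into $\lceil\Delta\rceil$ reads of $x$ at $v$. An offline strategy can imitate each move of the hole by an exchange, at twice the cost.

Conversely, consider an online data management strategy. We may assume that the edge sets it uses for $x'$ are forests, with each component rooted at an existing copy. Attach fresh copies of these components to one another in the order of their use. This gives a growing rooted tree in which some vertices represent the current copies of $x'$.

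Keep a pointer on one current copy. When that copy is deleted, climb to the nearest vertex whose subtree still contains a copy, and descend to that copy. A subtree without copies never gains one again. So the pointer traverses each edge at most twice.

Let the hole follow the pointer. If $v$ holds $x$ during one of the reads that represent a server request, then the pointer is not at $v$, and the server request is satisfied. Otherwise the reads cost at least $\Delta$, and the hole can step aside and return at cost at most $2\Delta$.

A $\rho$-competitive data management strategy thus yields a $4\rho$-competitive server algorithm. ■
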